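\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\prob}{\mathrm{prob}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nopt}{N_{\mathrm{opt}}}
\newcommand{\Nseq}{N_{\mathrm{seq}}}
\newcommand{\Nbeta}{N_{\mathrm{beta}}}

\begin{document}
\title{Optimal finite sample guarantees for quantile estimation:
The sample size for threshold tuning up to an additive constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anomaly detector is often tuned by estimating a quantile of its nominal
output. We ask how many independent samples are needed to place the
probability of no alarm in a band $[a,b]$ with confidence $1-\rho$, whatever
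the continuous output distribution. Let $C$ be the Chernoff information between
the Bernoulli distributions with means $a$ and $b$, and let $\theta\in(a,b)$ be
the level at which it is attained. We prove that
$N=\lceil z_{\rho/2}^2/(2C)+1/(6\theta(1-\theta))-1/6\rceil$ samples always
suffice, and that the additive constant is the best possible one for every
$\theta$ and $\rho$. We also prove that no procedure, even a randomized one that
decides sequentially when to stop, lowers the worst-case expected sample size by
more than $5/(18\theta(1-\theta))+3/2$. A refinement with an explicit error term
yields the exact optimal sample size in our examples. The results replace the
approximate beta guarantee of Umsonst, Ruths, and Sandberg by a rigorous one that
needs fewer samples, with a saving of order $1/\epsilon$ for a band of half-width
$\epsilon$.
\end{abstract}

\section{Introduction}
An operator will only rely on an anomaly detector if its false alarm rate is
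under control. A threshold that is too low produces alarms that get ignored,
while a threshold that is too high hides faults and attacks. Since the nominal
distribution of the detector output is rarely known, the threshold is usually
computed from recorded data. Recording takes time, so it matters how much data
is really needed.

Umsonst, Ruths, and Sandberg \cite{URS} formalized this question. They require
the false alarm rate to be within $\epsilon$ of a target $1-\gamma$ with
probability $1-\rho$, and they give three distribution-free sample sizes for
rational $\gamma$. Their best result, \cite[Theorem~2]{URS}, comes from a
truncated expansion of beta quantiles. It leaves two questions open. The
truncation error is not controlled, and we will see that the guarantee can fail
for very small $\rho$. Furthermore, there is no lower bound, so it is unclear how
much a better estimator or an adaptive sampling scheme could save.

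In this work, we answer both questions. For an arbitrary band $[a,b]\subset(0,1)$,
let $\Nopt$ be the smallest fixed sample size with which any estimator meets the
requirement, and let $\Nseq$ be the smallest worst-case expected sample size of
any sequential procedure. Our main result (Theorems~\ref{thm:upper} and
\ref{thm:lower}) is that, for all $a$, $b$, and $\rho$,
\begin{equation}\label{eq:main}
\frac{z_{\rho/2}^2}{2C}-\frac79-\frac{1}{9\min(\theta,1-\theta)}
\le\Nseq\le\Nopt\le
\left\lceil\frac{z_{\rho/2}^2}{2C}+\frac{1}{6\theta(1-\theta)}-\frac16\right\rceil,
\end{equation}
where $\theta\in(a,b)$ and the Chernoff information $C$ are the elementary
functions of $a$ and $b$ in \eqref{eq:thetaC}. \emph{The additive constants depend
only on the level $\theta$. They do not grow as the band narrows or as the
confidence increases.} The upper bound is achieved by a single order statistic,
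and its constant cannot be lowered (Proposition~\ref{prop:sharp}). In addition,
Theorem~\ref{thm:lattice} describes how the rounding of the index of this order
statistic positions $\Nopt$ between the two bounds. In the main example of
\cite{URS}, the sample size drops from $2180$ to $1808$, the optimum is $1806$,
and every sequential procedure needs more than $1801$ samples on average for some
distribution.

The beta law of the coverage of an order statistic goes back to Wilks
\cite{Wilks}. In conformal prediction, it is used to find calibration sample
sizes for a prescribed order statistic by numerical search \cite{AB,Marques}.
Such a search gives neither a formula nor a bound for other procedures. The
optimality of order statistics among equivariant estimators is treated by
Zieli\'nski \cite{Zielinski}, and related minimax results for fixed sample sizes
are in \cite{YuChow,MR}. We claim no novelty for the optimality of an order
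statistic at a fixed sample size. Kiefer \cite{Kiefer} showed, under conditions
on the group, that fixed sample sizes are minimax in certain invariant sequential
problems. Our sequential bound instead uses Ramsey's theorem to reduce a
procedure to one that only sees ranks, an idea we take from \cite{MSM,CDFS}.

Among explicit bounds, the inequalities of Zubkov and Serov \cite{ZS} locate a
binomial tail to within one count. In our problem, one count corresponds to an
order of $1/\epsilon$ samples, so they do not give \eqref{eq:main}. Further beta
tail inequalities are in \cite{HD}. The fixed sample problem is equivalent to
testing two Bernoulli distributions, and the general theory of binary testing
determines the sample size up to constant factors \cite{PJL}. The closest
precedent we know concerns the median. There the beta law is a transformed
Student law, and bounds of the form of Theorem~\ref{thm:upper} follow from Wallace
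\cite{Wallace}. To reach all quantiles, we bound the \emph{sum} of the two beta
tails through the L\'evy density of a log-likelihood ratio. The underlying
representation of gamma ratios is a special case of one by Karp and Prilepkina
\cite{KP}. The new step is the comparison of this density with that of a
$\chi^2$ variable, which can be read as a finite sample Bartlett correction
\cite{Bartlett}.

\textit{Notation:} We write $\bar x=1-x$ and
$\kl(\theta,x)=\theta\ln(\theta/x)+\bar\theta\ln(\bar\theta/\bar x)$. The binomial
probabilities are $P_{n,x}(r)=\binom nr x^r\bar x^{n-r}$. The variable $Z$ is
standard Gaussian, and $z=z_{\rho/2}>0$ is defined by $\prob\{|Z|>z\}=\rho$. The
$m$th smallest of the samples $y_{D,1},\dots,y_{D,N}$ is $y_{D,(m)}$.

\section{Problem formulation}
This section describes the tuning task, the procedures that we allow, and the
constants that appear in the results.

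\subsection{Tuning detector thresholds}
A detector raises an alarm when its output $y_D\in\mathbb R$ exceeds a threshold.
We use the sampling model of \cite{URS}.

\begin{assumption}
The nominal outputs $y_{D,1},y_{D,2},\dots$ are independent and have a common
continuous cumulative distribution function (CDF) $F$, which is unknown and does
not depend on the threshold.
\end{assumption}

A threshold $\tilde J_D$ computed from the data has the false alarm rate
$1-F(\tilde J_D)$. We want $F(\tilde J_D)\in[a,b]$, where $0<a<b<1$. The
requirement of \cite{URS} is $[a,b]=[\gamma-\epsilon,\gamma+\epsilon]$. An
operator who must not exceed the rate $1-\gamma$ can use
$[\gamma,\gamma+\epsilon]$ instead.

\subsection{The problem of the smallest sample size}
In \cite{URS}, the threshold is built from the two order statistics next to the
index $N\gamma$. We place no restriction on it.

\begin{definition}
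A \emph{procedure} $(\tau,\tilde J_D)$ has access to a random seed that is
independent of the data. It takes an almost surely finite number
$\tau\in\{0,1,2,\dots\}$ of samples and returns $\tilde J_D\in\mathbb R$. The event
$\{\tau=n\}$, and the value of $\tilde J_D$ on this event, are determined measurably
by the seed and $y_{D,1},\dots,y_{D,n}$. Given $\rho\in(0,1)$, the procedure is
\emph{valid} if
\[
\prob\{a\le F(\tilde J_D)\le b\}\ge1-\rho\quad\text{for every continuous }F.
\]
\end{definition}

\begin{problem}\label{prob}
Determine the smallest $N$, denoted $\Nopt$, for which there is a valid procedure
with $\tau=N$. Determine also the infimum $\Nseq$ of $\sup_F\E\{\tau\}$ over all
valid procedures.
\end{problem}

Our answer is expressed through
\begin{equation}\label{eq:thetaC}
\theta=\frac{\ln(\bar a/\bar b)}{\ln(\bar a/\bar b)+\ln(b/a)},\qquad
C=\kl(\theta,a)=\kl(\theta,b).
\end{equation}
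Here $\theta$ is the unique solution of $\kl(\theta,a)=\kl(\theta,b)$. The function
$\kl(\theta,\cdot)$ is strictly convex and has its minimum at $\theta$. Hence
$a<\theta<b$ and
\begin{equation}\label{eq:level}
[a,b]=\{x\in(0,1):\kl(\theta,x)\le C\}.
\end{equation}
Conversely, \eqref{eq:level} defines a band for every $\theta\in(0,1)$ and $C>0$.
We further set
\[
v=\theta\bar\theta,\qquad N_0=\frac{z^2}{2C},\qquad
c_u=\frac{1-v}{6v},\qquad c_l=\frac79+\frac1{9\min(\theta,\bar\theta)},
\]
and $G(x)=\prob\{Z^2>2Cx\}$. The function $G$ equals $1$ for $x\le0$, is strictly
decreasing and convex on $[0,\infty)$, and satisfies $G(N_0)=\rho$.

\section{Finite sample guarantees}
We first represent the failure probability of a suitable order statistic as a
tail of an infinitely divisible law. From this we derive the sample guarantee,
the lower bound, and the refinement, and then we compare them with \cite{URS}.

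\subsection{The failure probability of an order statistic}
For $n\ge0$, define
\begin{equation}\label{eq:R}
R_n=R_n(a,b)=\sum_{r=0}^n\min\big(P_{n,a}(r),P_{n,b}(r)\big).
\end{equation}

\begin{lemma}\label{lem:R}
Let $N\ge1$, $m=\lceil N\theta\rceil$, $X=F(y_{D,(m)})$, and $T=\kl(\theta,X)$. Then
\[
\prob\{X\notin[a,b]\}=\prob\{T>C\}=R_N.
\]
\end{lemma}
\begin{proof}
The first equality is \eqref{eq:level}. Since $F$ is continuous, $X$ is the $m$th
order statistic of $N$ independent uniform variables. Thus
$X\sim\mathrm{Beta}(m,N+1-m)$, $\prob\{X<a\}=\sum_{r\ge m}P_{N,a}(r)$, and
$\prob\{X>b\}=\sum_{r<m}P_{N,b}(r)$. By \eqref{eq:thetaC}, we have
$P_{N,a}(r)\le P_{N,b}(r)$ if and only if $r\ge N\theta$. The two sums therefore add
up to $R_N$.
\end{proof}

The law of $T$ will be described by the kernel
\begin{equation}\label{eq:k}
k_p(t)=h(p,t/\theta)+h(\bar p,t/\bar\theta)-h(1,t),\qquad
h(p,x)=\frac{e^{-px}}{1-e^{-x}}.
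\end{equation}
The next lemma contains the main estimates.

\begin{lemma}\label{lem:kernel}
For all $p\in[0,1]$ and $t>0$, we have $e^{-c_lt}\le2k_p(t)\le1+c_ut$.
\end{lemma}
\begin{proof}
\emph{Upper bound.} Since $k_p(t)$ is convex in $p$, it suffices to consider
$p\in\{0,1\}$. The partial fraction expansion of $\coth$ gives
\[
h(0,x)=\frac1x+\frac12+x\phi(x),\qquad h(1,x)=\frac1x-\frac12+x\phi(x),\qquad
\phi(x)=\sum_{j\ge1}\frac2{x^2+4\pi^2j^2}.
\]
The function $\phi$ is decreasing with $\phi(0)=1/12$, and
$1/\theta+1/\bar\theta=1/v$. Hence
\[
k_0(t)=k_1(t)=\frac12+t\left(\frac{\phi(t/\theta)}\theta
+\frac{\phi(t/\bar\theta)}{\bar\theta}-\phi(t)\right)
\le\frac12+t\phi(t)\left(\frac1v-1\right)\le\frac{1+c_ut}2.
\]

\emph{An auxiliary function.} Let $\omega(u)=\ln\big(u/(1-e^{-u})\big)$ with
$\omega(0)=0$. For $u>0$,
\[
\omega'(u)=\frac1u-\frac1{e^u-1}>0,\qquad
\omega''(u)=-\frac1{u^2}+\frac{1}{4\sinh^2(u/2)}<0,
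\]
so $\omega$ is increasing and concave. We claim that
\begin{equation}\label{eq:mono}
u\mapsto e^{u/9}\,\omega(u)/u\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
To see this, expand
\[
u^2(e^u-1)^2(9\omega''+2\omega')=(2u-9)(e^u-1)^2+7u^2e^u+2u^2
=\sum_{n\ge3}\big((n-9)2^n+7n^2-11n+18\big)\frac{u^n}{n!}.
\]
The coefficients in parentheses are $0,6,10,12,28,122$ for $n=3,\dots,8$, and they
are positive for $n\ge9$. Thus $9\omega''+2\omega'\ge0$. Now put
$f(u)=u\omega'-\omega+u\omega/9$. Then $f(0)=0$, and $\omega\ge u\omega'$ gives
\[
f'=u\omega''+(\omega+u\omega')/9\ge u(\omega''+2\omega'/9)\ge0.
\]
So $f\ge0$. The logarithmic derivative of the function in \eqref{eq:mono} is
$f/(u\omega)$, which proves the claim.

\emph{Lower bound.} The kernel is unchanged if $(\theta,p)$ is replaced by
$(\bar\theta,\bar p)$, so we may assume $\theta\le1/2$. Put $x=t/\theta$ and
$y=t/\bar\theta$, so that $t<y\le2t\le x$, and let
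$\Delta=\theta\omega(x)+\bar\theta\omega(y)-\omega(t)$. Since
$\theta px+\bar\theta\bar py=t$, convexity of the exponential yields
\begin{equation}\label{eq:jensen}
tk_p(t)=\theta e^{\omega(x)-px}+\bar\theta e^{\omega(y)-\bar py}-e^{\omega(t)-t}
\ge e^{\omega(t)-t}(e^\Delta-1)\ge e^{\omega(t)-t}\Delta.
\end{equation}
Let $\delta=\omega(2t)-\omega(t)$. Because $y-t=t\theta/\bar\theta\le t$, concavity
gives $\bar\theta(\omega(y)-\omega(t))\ge\theta\delta$. It also gives
$2\delta\le\omega(2t)$. Together with $\omega(x)\ge\omega(2t)$, we obtain
\[
\Delta\ge\theta\big(\omega(x)-\omega(2t)+2\delta\big)
\ge2\theta\delta\,\frac{\omega(x)}{\omega(2t)}.
\]
Moreover, $2\delta=-2\ln\frac{1+e^{-t}}2\ge1-e^{-t}=te^{-\omega(t)}$. Inserting
these bounds in \eqref{eq:jensen} and using $2\theta=2t/x$ and \eqref{eq:mono}, we
find
\[
2k_p(t)\ge e^{-t}\,\frac{\omega(x)/x}{\omega(2t)/(2t)}
\ge e^{-t-(x-2t)/9}=e^{-c_lt}.\qedhere
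\]
\end{proof}

We say that a nonnegative random variable $T$ has the \emph{L\'evy density}
$\nu\ge0$ if $\int_0^\infty\min(1,t)\nu(t)\,dt<\infty$ and
\[
\E\{e^{-sT}\}=\exp\left(-\int_0^\infty(1-e^{-st})\nu(t)\,dt\right),\qquad s\ge0.
\]
For $\lambda>0$, the variable $Z^2/(2\lambda)$ has the Laplace transform
$(1+s/\lambda)^{-1/2}$ and hence the L\'evy density $e^{-\lambda t}/(2t)$. It
exceeds $C$ with probability $G(\lambda)$. The next lemma is an instance of
\cite[Lemma~1 and Theorem~4]{KP}, and we include the short calculation.

\begin{lemma}\label{lem:levy}
The variable $T$ of Lemma~\ref{lem:R} has the L\'evy density $e^{-Nt}k_p(t)/t$,
where $p=\lceil N\theta\rceil-N\theta$.
\end{lemma}
\begin{proof}
We have $X\sim\mathrm{Beta}(N\theta+p,N\bar\theta+\bar p)$ and
$e^{-sT}=(X/\theta)^{s\theta}(\bar X/\bar\theta)^{s\bar\theta}$. The beta integral
gives $\E\{e^{-sT}\}=W(N+s)/W(N)$, where
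\[
W(x)=\frac{\Gamma(\theta x+p)\,\Gamma(\bar\theta x+\bar p)}
{\Gamma(x+1)\,\theta^{\theta x}\,\bar\theta^{\bar\theta x}}.
\]
From $(\ln\Gamma)''(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$ we get
$(\ln W)''(x)=\int_0^\infty te^{-xt}k_p(t)\,dt$. Since
$(\ln\Gamma)'(x)=\ln x+o(1)$, we have $(\ln W)'(x)\to0$ as $x\to\infty$. By
Lemma~\ref{lem:kernel}, $k_p$ is positive and grows at most linearly. We may
therefore integrate under the integral sign, which gives
$(\ln W)'(x)=-\int_0^\infty e^{-xt}k_p(t)\,dt$. A second integration, over
$[N,N+s]$, completes the proof.
\end{proof}

L\'evy densities can be compared with the standard series coupling \cite{FK}.

\begin{lemma}\label{lem:compare}
Let $T_1$ and $T_2$ have the L\'evy densities $\nu_1$ and $\nu_2$. If
$\int_x^\infty\nu_1\le\int_x^\infty\nu_2$ for all $x\in(0,C]$, then
$\prob\{T_1>C\}\le\prob\{T_2>C\}$.
\end{lemma}
\begin{proof}
For $u>0$, let $g_i(u)=\sup\{x>0:\int_x^\infty\nu_i>u\}$, with $\sup\emptyset=0$.
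For $x>0$, we have $g_i(u)>x$ if and only if $\int_x^\infty\nu_i>u$. Let $(u_j)$ be
a unit rate Poisson process on $(0,\infty)$. The nonzero values $g_i(u_j)$ form a
Poisson process with intensity $\nu_i$, so we may take $T_i=\sum_jg_i(u_j)$. By
assumption, $g_1(u)>x$ implies $g_2(u)>x$ whenever $0<x\le C$. If some $g_1(u_j)$
exceeds $C$, then $T_2>C$. Otherwise $g_1(u_j)\le g_2(u_j)$ for all $j$, so
$T_1\le T_2$. In both cases, $T_1>C$ implies $T_2>C$.
\end{proof}

\subsection{Finite guarantees from the Chernoff information}
We can now state the sample guarantee.

\begin{theorem}\label{thm:upper}
For all $0<a<b<1$ and $N\ge1$,
\begin{equation}\label{eq:sandwich}
G(N+c_l)\le R_N\le G(N-c_u).
\end{equation}
Consequently, for every $\rho\in(0,1)$, the threshold
$\tilde J_D=y_{D,(\lceil N\theta\rceil)}$ is valid whenever
\begin{equation}\label{eq:NC}
N\ge N_C:=\left\lceil\frac{z_{\rho/2}^2}{2C}+\frac1{6\theta(1-\theta)}-\frac16\right\rceil.
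\end{equation}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:kernel} and \ref{lem:levy} and $1+c_ut\le e^{c_ut}$, the L\'evy
density of $T$ lies between $e^{-(N+c_l)t}/(2t)$ and $e^{-(N-c_u)t}/(2t)$.
Lemmas~\ref{lem:R} and \ref{lem:compare} give the left inequality in
\eqref{eq:sandwich}, and also the right one if $N>c_u$. If $N\le c_u$, the right
side equals $1$. Finally, $N\ge N_0+c_u$ implies $R_N\le G(N_0)=\rho$.
\end{proof}

Note that no rationality, divisibility, or minimum sample size is assumed, and
that all available samples can be used if there are more than $N_C$.

\subsection{Lower bounds from Ramsey's theorem}
The number $R_N$ is the smallest sum of the two error probabilities when
Bernoulli means $a$ and $b$ are tested against each other with $N$ samples. In that
testing problem, sequential sampling brings large savings. A sequential lower bound
for Problem~\ref{prob} therefore needs a different argument. We construct a single
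distribution under which the procedure makes both kinds of error. The tool is
Ramsey's theorem \cite{Ramsey}: if the subsets of a given finite size of an infinite
set are colored with finitely many colors, then there is an infinite subset all of
whose subsets of that size have the same color.

\begin{lemma}\label{lem:ramsey}
For every procedure, every integer $M\ge0$, and every $\xi>0$, there is a continuous
$F$ under which
\[
\prob\{F(\tilde J_D)\notin[a,b]\}\ge\sum_{n=0}^M\prob\{\tau=n\}R_n-\xi.
\]
\end{lemma}
\begin{proof}
We use samples of the form $y_{D,i}=I_i+V_i$, where the $I_i$ are positive integers
and the $V_i$ are independent and uniform on $[0,1)$, independently of the $I_i$. For
a set $\mathcal B$ of $n$ positive integers, let $\prob_{\mathcal B}$ refer to the
case where $(I_1,\dots,I_n)$ is a uniformly random ordering of $\mathcal B$. For
$\mathcal A=\{j_0<\dots<j_n\}$ and $0\le r\le n$, define
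\[
f^-_{n,r}(\mathcal A)=\prob_{\mathcal A\setminus\{j_r\}}\{\tau=n,\ \tilde J_D<j_r\},\qquad
f^+_{n,r}(\mathcal A)=\prob_{\mathcal A\setminus\{j_r\}}\{\tau=n,\ \tilde J_D\ge j_r\}.
\]
These are well defined because the events involve only the seed and the first $n$
samples.

Fix $\kappa>0$ and color $\mathcal A$ by the list of integers
$\lfloor f^\pm_{n,r}(\mathcal A)/\kappa\rfloor$, $0\le r\le n$. We apply Ramsey's
theorem successively for $n=0,\dots,M$. This gives an infinite set
$\mathcal H=\{s_1<s_2<\dots\}$ of positive integers and numbers
$q^\pm_{n,r}\in[0,1]$ such that
\begin{equation}\label{eq:homog}
q^\pm_{n,r}\le f^\pm_{n,r}(\mathcal A)\le q^\pm_{n,r}+\kappa
\end{equation}
for all $r\le n\le M$ and all $\mathcal A\subset\mathcal H$ with $n+1$ elements.

Now let the $I_i$ be independent and uniform on
$\mathcal S=\{s_2,s_4,\dots,s_{2L}\}$. The resulting $F$ is continuous, and
$F(s_{2i+1})=i/L$ for $0\le i\le L$. Put
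\[
a_L=\frac{\lceil aL\rceil-1}L<a,\qquad b_L=\frac{\lfloor bL\rfloor+1}L>b,\qquad
u=s_{2La_L+1},\qquad w=s_{2Lb_L+1}.
\]
Then $u,w\in\mathcal H\setminus\mathcal S$, and the procedure fails on each of the
disjoint events $\{\tilde J_D<u\}$ and $\{\tilde J_D\ge w\}$.

Fix $n\le M$. With probability at least $1-M^2/L$, the integers $I_1,\dots,I_n$ are
distinct. Given that they form a set $\mathcal B$ of size $n$, their order is uniform.
If exactly $r$ of them lie below $u$, then $u$ is the element $j_r$ of
$\mathcal B\cup\{u\}$. The number of $i\le n$ with $I_i<u$ has the distribution
$P_{n,a_L}$. Hence \eqref{eq:homog}, and the same argument for $w$, give
\begin{equation}\label{eq:twoerrors}
\prob\{\tau=n,\ F(\tilde J_D)\notin[a,b]\}\ge
\sum_{r=0}^n\big(q^-_{n,r}P_{n,a_L}(r)+q^+_{n,r}P_{n,b_L}(r)\big)-\frac{2M^2}L.
\end{equation}
Next, for any $\mathcal B\subset\mathcal S$ of size $n$ and any $r\le n$, some
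$j\in\mathcal H\setminus\mathcal S$ has exactly $r$ elements of $\mathcal B$ below it.
For this $j$, we have
$\prob_{\mathcal B}\{\tau=n\}=(f^-_{n,r}+f^+_{n,r})(\mathcal B\cup\{j\})$. Averaging
over $\mathcal B$ shows that, for every $r\le n$,
\[
\prob\{\tau=n\}\le q^-_{n,r}+q^+_{n,r}+2\kappa+M^2/L.
\]
By \eqref{eq:R} and $R_n\le1$, the right side of \eqref{eq:twoerrors} is thus at least
\[
\prob\{\tau=n\}R_n(a_L,b_L)-2\kappa-3M^2/L.
\]
We sum over $n\le M$. Since $R_n(a_L,b_L)\to R_n(a,b)$ as $L\to\infty$, the claim
follows by taking $\kappa$ small and $L$ large.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $0<a<b<1$ and $\rho\in(0,1)$, a valid procedure with $\tau=N$ exists if and
only if $R_N\le\rho$. Moreover,
\[
N_0-c_l\le\Nseq\le\Nopt\le N_C,\qquad\text{and hence}\qquad
N_C-\Nseq<\frac5{18\theta(1-\theta)}+\frac32.
\]
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:R} and from Lemma~\ref{lem:ramsey}
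with $M=N$ and $\xi\to0$. Next, consider a valid procedure with
$\mu=\sup_F\E\{\tau\}<\infty$. By \eqref{eq:sandwich} and $R_0=1$, we have
$R_n\ge G(n+c_l)$ for all $n\ge0$. For the distribution from Lemma~\ref{lem:ramsey},
monotonicity of $G$ and Jensen's inequality give
\[
\rho\ge\E\{G(\tau+c_l)\}-G(M)-\xi\ge G(\mu+c_l)-G(M)-\xi.
\]
Letting $M\to\infty$ and $\xi\to0$ yields $G(\mu+c_l)\le G(N_0)$, that is,
$\mu\ge N_0-c_l$. The inequality $\Nseq\le\Nopt$ holds by definition, and
$\Nopt\le N_C$ is Theorem~\ref{thm:upper}. Finally, $N_C-\Nseq<c_u+c_l+1$ and
$1/\min(\theta,\bar\theta)\le1/v-1$ give the last claim.
\end{proof}

\subsection{Finite guarantees with a rounding correction}
Most of the remaining gap is caused by rounding $N\theta$ to an integer. To make this
precise, we expand the kernel.

\begin{lemma}\label{lem:taylor}
Let $p\in[0,1]$ and $d=p\bar p/v-c_u$. Then $|d|\le c_u$, and
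$|2k_p(t)-1+dt|\le0.7c_u^2t^2$ for all $t>0$.
\end{lemma}
\begin{proof}
Since $v\le1/4$, we have $0\le p\bar p/v\le1/(4v)\le2c_u$, which is the first claim.
For $x>0$, let
\[
e(p,x)=h(p,x)-\frac1x-\Big(\frac12-p\Big)-\frac x2\Big(\frac16-p\bar p\Big).
\]
As a function of $p\in[0,1]$, this is continuous and has integral zero. Its Fourier
coefficient at the frequency $w=2\pi j$, $j\ne0$, is
\[
\frac1{x+\mathrm iw}-\frac1{\mathrm iw}-\frac x{w^2}=-\frac{x^2}{w^2(x+\mathrm iw)}.
\]
Hence $|e(p,x)|\le x^2\sum_{j\ne0}|2\pi j|^{-3}\le0.0097x^2$. Substituting in
\eqref{eq:k} gives
\[
2k_p(t)-1+dt=2\big(e(p,t/\theta)+e(\bar p,t/\bar\theta)-e(1,t)\big).
\]
The second claim follows from $\theta^{-2}+\bar\theta^{-2}+1=(1/v-1)^2=36c_u^2$ and
$72\cdot0.0097<0.7$.
\end{proof}

\begin{theorem}\label{thm:lattice}
For $N\ge1$, let $p=\lceil N\theta\rceil-N\theta$ and define
\[
\Lambda_N=N-c_u+\frac{p(1-p)}{\theta(1-\theta)},\qquad
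\eta_N=c_u^2\Big(C+\frac1N\Big).
\]
If $\eta_N\le c_u/10$, then
\[
G(\Lambda_N+2\eta_N)\le R_N\le G(\Lambda_N-\eta_N).
\]
In that case, $\Lambda_N-\eta_N\ge N_0$ implies $\Nopt\le N$, and
$\Lambda_N+2\eta_N<N_0$ implies $\Nopt>N$.
\end{theorem}
\begin{proof}
Write $c=c_u$, $\eta=\eta_N$, and $d=\Lambda_N-N$. The assumption gives $cC\le0.1$ and
$c/N\le0.1$, so $N+d-\eta>0$. We verify the condition of Lemma~\ref{lem:compare} for
$0<x\le C$.

By Lemma~\ref{lem:taylor} and $e^{-u}\ge1-u$, we have
$2k_p(t)-e^{-(d-\eta)t}\le0.7c^2t^2-\eta t$. Therefore
\[
\int_x^\infty\frac{e^{-Nt}}t\big(2k_p(t)-e^{-(d-\eta)t}\big)dt
\le\frac{e^{-Nx}}N\Big(0.7c^2\Big(x+\frac1N\Big)-\eta\Big)\le0,
\]
which proves the upper bound on $R_N$.

For the lower bound, put $\lambda=d+2\eta\in[-c,1.2c]$. Taylor's theorem gives
$e^{-\lambda t}\le1-\lambda t+0.72c^2t^2e^{ct}$, so
$2k_p(t)-e^{-\lambda t}\ge2\eta t-1.42c^2t^2e^{ct}$. Furthermore,
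\[
c^2\int_x^\infty te^{-(N-c)t}dt
\le\frac{e^{-Nx}}N\,\frac{e^{cC}}{(1-c/N)^2}\,c^2\Big(C+\frac1N\Big)
\le1.37\,\eta\,\frac{e^{-Nx}}N.
\]
Since $1.42\cdot1.37<2$, we get
$\int_x^\infty t^{-1}e^{-Nt}(2k_p(t)-e^{-\lambda t})\,dt\ge0$, as required.

The statements on $\Nopt$ follow from Theorem~\ref{thm:lower}. For the second one, note
that a procedure may ignore samples, so if $N$ samples do not suffice, then fewer do not
suffice either.
\end{proof}

This refinement shows how much room there is in the constants of \eqref{eq:main}.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item For every $\theta,\rho\in(0,1)$ and every $c<c_u$, there are arbitrarily narrow
bands with level $\theta$ for which $\Nopt>\lceil N_0+c\rceil$.
\item For every irrational $\theta\in(0,1)$, every $\rho\in(0,1)$, and every
$c<1/(4v)-c_u$, there are arbitrarily narrow bands with level $\theta$ for which
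$\Nopt\le N_0-c$.
\item For $\theta=1/2$, the constant $c_l=1$ in Theorem~\ref{thm:lower} cannot be lowered.
\end{enumerate}
\end{proposition}
\begin{proof}
1) By Dirichlet's approximation theorem, we can let $N\to\infty$ along a sequence with
$p\bar p\to0$. Define the band by \eqref{eq:level} with $C=z^2/(2(N-c))$. Then $N_0+c=N$,
$\eta_N\to0$, and $\Lambda_N-N_0\to c-c_u<0$. Theorem~\ref{thm:lattice} gives $\Nopt>N$
for large $N$ in the sequence.

2) Let $N\to\infty$ along a sequence with $p\to1/2$, and take $C=z^2/(2(N+c))$. Then
$N_0-c=N$, $\eta_N\to0$, and $\Lambda_N-N_0\to1/(4v)-c_u-c>0$. Hence $\Nopt\le N$ for large
$N$ in the sequence.

3) Take $b=1-a$ and $\rho=2a$. Then $R_1=\rho$, so $\Nopt=1$. As $a\to0$, we have
$2C=-\ln(4a\bar a)\sim\ln(1/a)$ and $z^2\sim2\ln(1/a)$, so $N_0-\Nopt\to1$.
\end{proof}

Thus $c_u$ is optimal at every level. At irrational levels, any two constants that can
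replace $c_u$ and $c_l$ add up to at least $1/(4v)$, whereas ours add up to at most
$5/(18v)+1/2$. We do not claim that $c_l$ is optimal for $\theta\ne1/2$.

\subsection{Discussion and comparison of the bounds}
We return to the band $\gamma\pm\epsilon$. Let $\gamma=n_1/n_2\in[1/2,1)$ be in lowest
terms, and put
\[
A=\frac{z\sqrt{\gamma\bar\gamma}}{2\epsilon},\qquad
B=\frac{(2\gamma-1)z^2+1+\gamma}{3\epsilon}.
\]
The sample size $\Nbeta$ of \cite[Theorem~2]{URS} is $(A+\sqrt{A^2+B})^2$ rounded up to a
multiple of $n_2$, and the threshold used there is $y_{D,(N\gamma)}$. That paper recommends
the range $\epsilon\le1-\gamma$. Since $c_u$ is unbounded as $b\to1$, we shrink the band
slightly at the very end of this range. A threshold that is valid for the smaller band is
also valid for the original one.

\begin{proposition}\label{prop:compare}
Let $0<\epsilon\le1-\gamma$ and $\rho\in(0,1)$. Compute $N_C$ for the band
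$\gamma\pm\epsilon'$, where $\epsilon'=\min(\epsilon,0.96\bar\gamma)$. Then $N_C\le\Nbeta$.
For fixed $\gamma$ and $\rho$, as $\epsilon\to0$,
\[
\Nbeta-N_C\ge\frac{2\big((2\gamma-1)z^2+1+\gamma\big)}{3\epsilon}-\mathcal O(1).
\]
\end{proposition}
\begin{proof}
Averaging the two expressions for $C$ in \eqref{eq:thetaC} and applying Jensen's inequality
gives
\[
C\ge-\ln\big(\sqrt{ab}+\sqrt{\bar a\bar b}\big)
\ge\big(\gamma-\sqrt{\gamma^2-\epsilon'^2}\big)
+\big(\bar\gamma-\sqrt{\bar\gamma^2-\epsilon'^2}\big).
\]
If $\epsilon'=\epsilon$, the right side is at least
$\epsilon^2/(2\gamma)+\epsilon^2/(2\bar\gamma)=\epsilon^2/(2\gamma\bar\gamma)$. Otherwise,
it is at least
$0.46\bar\gamma^2/\gamma+0.72\bar\gamma\ge\bar\gamma/(2\gamma)\ge\epsilon^2/(2\gamma\bar\gamma)$.
In both cases $N_0\le4A^2$.

Next, the ratio
$s=\theta/\bar\theta=\operatorname{artanh}(\epsilon'/\bar\gamma)/\operatorname{artanh}(\epsilon'/\gamma)$
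satisfies $1\le s\le2\gamma/\epsilon'$, because $\operatorname{artanh}(0.96)=\ln7<2$. With
$\epsilon'\ge0.96\epsilon$ and $\epsilon\le1/2$, we obtain
\[
c_u=\frac{1+s+1/s}6\le\frac13+\frac\gamma{3\epsilon'}\le\frac{1+\gamma}{3\epsilon}\le B.
\]
On the other hand,
\[
\Nbeta\ge4A^2+2B-\big(\sqrt{A^2+B}-A\big)^2\ge4A^2+2B-\min\Big(B,\frac{B^2}{4A^2}\Big).
\]
So the integer $\Nbeta$ is at least $4A^2+B\ge N_0+c_u$, which proves $N_C\le\Nbeta$. The
second claim follows because $B^2/(4A^2)$ does not depend on $\epsilon$ and $c_u$ stays
bounded as $\epsilon\to0$.
\end{proof}

Although it uses more samples, the guarantee of \cite[Theorem~2]{URS} does not hold for all
$\rho$. Take $\gamma=0.99$ and $\epsilon=0.01$, and let $\rho\to0$. Then $N=\Nbeta$ satisfies
$N/z^2\to157.56\ldots$, and $\kl(0.99,0.98)=0.003119\ldots$. For large $z$, the threshold
$y_{D,(N\gamma)}$ therefore fails with probability at least
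\[
P_{N,0.98}(0.99N)\ge\frac{e^{-N\kl(0.99,0.98)}}{N+1}\ge e^{-0.495z^2},
\]
which exceeds $\rho$ because $\rho\le e^{-z^2/2}$.

Part of our saving comes from moving the index from $N\gamma$ to $N\theta$.
Theorem~\ref{thm:upper} also gives a rigorous guarantee for the usual sample quantile
$y_{D,(\lceil N\gamma\rceil)}$. For $\epsilon<\min(\gamma,\bar\gamma)$, we apply it to the band
\eqref{eq:level} with $\theta=\gamma$ and $C=\min_\pm\kl(\gamma,\gamma\pm\epsilon)$, which is
contained in $[\gamma-\epsilon,\gamma+\epsilon]$.

Finally, by the testing interpretation of $R_N$, the interval $[N_0-c_l,N_C]$ also contains the
number of samples needed to distinguish Bernoulli means $a$ and $b$ with equal priors and error
probability at most $\rho/2$. In this special case, it sharpens the characterization up to
constant factors discussed in \cite{PJL} to one up to an additive constant.

\section{Numerical examples}
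We now evaluate the formulas for $\gamma=0.95$ and $\epsilon=0.01$, the main setting of
\cite{URS}. Here $\theta\approx0.95063893$, $C\approx0.0010644932$, $c_u\approx3.3851$, and
$c_l\approx3.0288$. Table~\ref{tab} lists the results. No simulation or evaluation of the beta
CDF is involved.

\begin{table}[h]
\centering
\caption{Sample sizes for a false alarm rate between $4\,\%$ and $6\,\%$}
\label{tab}
\begin{tabular}{c|cc|cc|ccc|c}
$\rho$&$N_0$&$N_0-c_l$&$\Lambda_{\Nopt-1}$&$\Lambda_{\Nopt}$&$\Nopt$&$N_C$&$\Nbeta$&\cite{Marques}\\\hline
$0.1$&1270.813&1267.78&1270.530&1271.185&1270&1275&1580&1270\\
$0.05$&1804.360&1801.33&1803.477&1805.273&1806&1808&2180&1806\\
$0.01$&3116.458&3113.43&3116.398&3116.489&3119&3120&3680&3132
\end{tabular}
\end{table}

At $N=\Nopt-1$ and $N=\Nopt$, the error term $\eta_N$ is below $0.022$, $0.019$, and $0.016$ in
the three rows. Theorem~\ref{thm:lattice} thus identifies $\Nopt$ exactly in each case. The
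formula $N_C$ saves roughly $15$ to $19\,\%$ of the samples in $\Nbeta$, and for every $\rho$ it is
within $7.5$ samples of the best sequential procedure. For $\rho=0.05$, the threshold is the
$1719$th smallest of $1808$ samples. If the usual sample quantile is kept, the guarantee from the
previous section requires $2054$ samples.

The last column shows the values that Marques \cite[Table~1]{Marques} found by numerical search for
the index $\lceil(N+1)\gamma\rceil$. In the first two rows they agree with $\Nopt$. In the third row,
the closed form $N_C$ is already smaller, since it uses a better index.

\section{Conclusion}
We determined the number of samples needed for distribution-free threshold tuning up to an additive
constant that depends only on the level of the quantile. The main term is $z_{\rho/2}^2/(2C)$ for
every band and every confidence level. A single order statistic attains the upper bound, whose
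constant is the best possible, and neither randomization nor sequential stopping saves more than a
constant number of samples in the worst case.

The optimal constant in the lower bound remains open for levels other than the median. Our results
also rely on independent samples. An equally precise answer for correlated outputs, such as those of
a CUSUM detector, is a natural next step.

\end{document}
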